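# Distributed Optimization with Equality and Inequality Coupling Constraints at Every Round: The Optimal Rate Is $N^{-2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed optimization with affine equality and nonlinear inequality couplings when every best response is actually implemented. Starting from a price whose response is feasible, we ask how small the violation can be kept throughout the $N$ rounds that lead to an approximately optimal price. We first design a linearized method of multipliers with a descending floor on the inequality prices. It keeps the violation of all responses, and the final optimality error, at $O(N^{-2/3})$, with a leading term that does not depend on the network. We then prove that no deterministic price-based algorithm has a better rate, even with one equality constraint, one inequality constraint and a central coordinator.

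## I. Introduction

In a coupling-constraint problem (CCP), agents minimize the sum of their costs subject to constraints on their aggregate use of resources. Dual decomposition solves such problems through prices: each agent responds optimally to a price, and the prices are corrected according to the aggregate response.

A standard example is economic dispatch, in which the power balance is an equality and an emission cap is an inequality. When the units are price-responsive and their costs are private, a response can be learned only by letting it take place. Every intermediate imbalance is then a physical imbalance.

Non-ergodic rates for the response to the final price are available for dual gradient and fast dual gradient methods [2]–[4]. Ref. [1] considers nonsmooth strongly convex costs with both kinds of coupling over a network, and states an $O(1/N^2)+O(1/N)$ bound for the final response. Limits on horizon-independent rates for the gradient norm are studied in [5]. All of these guarantees allow large violations in the early rounds.

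Feasibility at every iteration has been obtained in two ways. The first is to prescribe quantities or resource shares to the agents [6], [7], which is not possible with prices alone. The second, and the closest to this work, is safe pricing. Ref. [8] attains exact feasibility and $O(\sqrt N)$ regret for linear inequalities with a binary matrix, and asks about acceleration and more general constraints. Ref. [9] attains exact feasibility and $O(\log N)$ regret for smooth utilities and a feasible set with nonempty interior. Both methods use a coordinator and keep a margin from the boundary of the feasible set.

An equality constraint leaves no such margin. This raises the following question about the CCP of [1]: *if all best responses count, and not only the last one, what is the best possible rate?* To our knowledge, neither an upper nor a lower bound has been given for this problem.

This paper shows that the answer is

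$$\varepsilon_N=l\,R^{2/3}D^{1/3}N^{-2/3},$$

where $l$ is the smoothness constant of the dual function, $R$ bounds the initial inequality price, and $D$ bounds the initial dual sublevel set. Theorem 1 attains this rate on every connected graph, with one response and one neighbor exchange per round. Theorem 2 gives a matching lower bound with just two constraints. The exponent comes from the interaction of the two kinds of coupling: with equalities alone a feasible response is already optimal, and with a single inequality alone the rate $O(1/N)$ is attainable.

The algorithm builds on the unaccelerated linearized method of multipliers in [1], which is of the same type as PG-EXTRA [10]. We add quadratic regularization, as in [12], and a continuation scheme [13]. Estimating the differences of successive iterates follows [11], and the lower bound uses a resisting oracle [14]. The new ingredients are the descending floor, the resulting estimate on the speed of the prices, and the hard instance. No convergence estimate of [1] is used.

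Section II formulates the problem, and Section III develops the algorithm. Section IV proves the upper and lower bounds. Section V gives examples, and Section VI concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_M^2=v^{\rm T}Mv$, $[v]_+$ for the componentwise positive part, and $P_S$ for the projection onto a closed convex set $S$. The all-one vector is $1_n$, and $\otimes$ is the Kronecker product. The conjugate and the subdifferential of a convex function $\Phi$ are $\Phi^*$ and $\partial\Phi$. The smallest nonzero eigenvalue of a Laplacian $H$ is $\lambda_2(H)$.

## II. Problem Formulation

Consider $n$ agents on a connected undirected graph, and let $\mathcal N_i$ be the set of neighbors of agent $i$. The CCP is

$$\min_{x_i\in X_i}\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n(B_ix_i-b_i)=0_d,\qquad\sum_{i=1}^n h_i(x_i)\le 0_m.\tag{1}$$

Denote its optimal value by $f^*$, and define

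$$A_i(x_i)=\begin{bmatrix}B_ix_i-b_i\\h_i(x_i)\end{bmatrix},\qquad Y=\mathbb R^d\times\mathbb R^m_+,\qquad K=\{0_d\}\times\mathbb R^m_+.$$

Note that $\langle s,y\rangle\ge0$ for all $s\in K$ and $y\in Y$. The violation of an allocation $x$ is

$$V(x)=\operatorname{dist}\Big(-\sum_iA_i(x_i),\,K\Big)=\Big(\Big\|\sum_i(B_ix_i-b_i)\Big\|^2+\Big\|\Big[\sum_ih_i(x_i)\Big]_+\Big\|^2\Big)^{1/2}.$$

**Assumption 1.** For each $i$, the set $X_i$ is nonempty, compact and convex, and the following hold on $X_i$.

1. $f_i$ is continuous and $\sigma_i$-strongly convex, with $\sigma_i>0$.
2. The components of $h_i$ are convex, and $\|A_i(x_i)-A_i(x_i')\|^2\le l_i\sigma_i\|x_i-x_i'\|^2$ for a known $l_i>0$.

Let $l=\sum_il_i$. For a price $y=(\mu,\delta)\in Y$, let $L_i(x_i,y)=f_i(x_i)+\langle y,A_i(x_i)\rangle$. The best response and the dual functions are

$$x_i(y)=\operatorname*{argmin}_{x_i\in X_i}L_i(x_i,y),\qquad g_i(y)=-L_i(x_i(y),y),\qquad g=\sum_ig_i.$$

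**Assumption 2.** A price $\bar y=(\bar\mu,\bar\delta)\in Y$ and constants $0<R\le D$ are known such that

1. the allocation $(x_1(\bar y),\dots,x_n(\bar y))$ is feasible, and $\|\bar\delta\|\le R$;
2. every $y\in Y$ with $g(y)\le g(\bar y)$ satisfies $\|y\|\le D$.

A finite $D$ exists under the Slater condition with nonredundant equalities, that is, when some feasible point satisfies the inequalities strictly and $0$ is interior to $\sum_i(B_iX_i-b_i)$. In that case the set $\sum_iA_i(X_i)+K$ contains a ball of some radius $r>0$ about the origin, and hence $g(y)\ge r\|y\|-\max f$.

A *price-based algorithm* starts from $y_{i,0}=\bar y$. In each round $k=1,\dots,N$, it offers a price $y_{i,k}\in Y$ to agent $i$ and observes $x_{i,k}=x_i(y_{i,k})$, and possibly $f_i(x_{i,k})$. It may know all the data except the costs $f_i$. Its error is

$$\mathcal E_N=\max\Big\{\max_{0\le k\le N}V(x_k),\ \frac{|f(x_N)-f^*|}{D}\Big\}.\tag{2}$$

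## III. Algorithm Development

### A. Dual Problem

Write $\nabla g_i(y)=-A_i(x_i(y))$. The following form of the standard smoothness property (cf. [1, Proposition 1]) justifies this notation and uses only prices in $Y$.

**Proposition 1.** *Under Assumption 1, for all $y,y'\in Y$, the quantity $\beta_i(y',y)=g_i(y')-g_i(y)-\langle\nabla g_i(y),y'-y\rangle$ satisfies*

$$\frac1{2l_i}\|\nabla g_i(y')-\nabla g_i(y)\|^2\le\beta_i(y',y)\le\frac{l_i}2\|y'-y\|^2.\tag{3}$$

*Proof.* We have $\beta_i(y',y)=L_i(x_i(y),y')-L_i(x_i(y'),y')$. By strong convexity, this is at least $\frac{\sigma_i}2\|x_i(y)-x_i(y')\|^2$, which gives the left inequality. With $c=\nabla g_i(y')-\nabla g_i(y)$, we then obtain

$$\beta_i(y',y)=\langle c,y'-y\rangle-\beta_i(y,y')\le\langle c,y'-y\rangle-\frac{\|c\|^2}{2l_i}\le\frac{l_i}2\|y'-y\|^2.\qquad\blacksquare$$

Adding the left inequality in (3) to the same inequality with $y$ and $y'$ exchanged gives

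$$\langle\nabla g_i(y')-\nabla g_i(y),y'-y\rangle\ge\frac1{l_i}\|\nabla g_i(y')-\nabla g_i(y)\|^2.\tag{4}$$

By Assumption 2, $g$ has a minimizer $y^*$ on $Y$, and $\|y^*\|\le D$. The optimality conditions are $\nabla g(y^*)\in K$ and $\langle\nabla g(y^*),y^*\rangle=0$. Thus the response to $y^*$ is feasible and has cost $-g(y^*)$. By weak duality, $f^*=-g(y^*)$.

### B. Distributed Algorithm with a Descending Floor

Define the floors and the corresponding price sets by

$$\varphi_k=\Big(1-\frac kN\Big)\begin{bmatrix}0_d\\\bar\delta\end{bmatrix},\qquad Y_k=\varphi_k+Y,\qquad k=0,\dots,N.$$

Any minimizer of $g$ on $Y_k$ has its gradient in $K$, so its response is feasible. Moreover, $\bar y$ minimizes $g$ on $Y_0$, and $Y_N=Y$. We therefore follow these minimizers as the floor descends. They may move arbitrarily fast, and we limit their speed by adding the term $\frac{\tau l}2\|y-\bar y\|^2$.

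Choose symmetric edge weights $a_{ij}>0$ with $\sum_{j\in\mathcal N_i}a_{ij}\le l_i/2$, and let $H$ be their Laplacian. With

$$W=H\otimes I_{d+m},\qquad\Lambda=\operatorname{diag}(l_1,\dots,l_n)\otimes I_{d+m},$$

we have $0\preceq W\preceq\Lambda$.

> **Algorithm 1: Distributed Descending-Floor Algorithm**
>
> **Initialization:** Compute $l$ and $r_0=\sum_i\nabla g_i(\bar y)$. Each agent $i$ sets $y_{i,0}=\bar y$, $t_{i,0}=0$ and $\lambda_{i,0}=\nabla g_i(\bar y)-(l_i/l)r_0$.
>
> **For** $k=0,\dots,N-1$, each agent $i$ does the following.
>
> 1. Update the price by
> $$y_{i,k+1}=P_{Y_{k+1}}\Big\{y_{i,k}-\frac1{6l_i}\big(\nabla g_i(y_{i,k})+\tau l_i(y_{i,k}-\bar y)-\lambda_{i,k}+t_{i,k}\big)\Big\}.$$
> 2. Implement $x_{i,k+1}=x_i(y_{i,k+1})$, which reveals $\nabla g_i(y_{i,k+1})$.
> 3. Exchange prices with the neighbors, and compute $t_{i,k+1}=\sum_{j\in\mathcal N_i}a_{ij}(y_{i,k+1}-y_{j,k+1})$.
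> 4. Set $\lambda_{i,k+1}=\lambda_{i,k}-t_{i,k+1}$.

The initialization takes one pass up and down a spanning tree, during which the price stays at $\bar y$. The projection is a componentwise maximum with the floor.

## IV. Convergence Analysis

### A. Convergence Rate

Let $\Gamma\ge0$ be the smallest constant such that

$$\sum_il_iv_i^2\le\Gamma\,v^{\rm T}Hv\quad\text{for every }v\in\mathbb R^n\text{ that has a zero entry}.\tag{5}$$

For $n=1$ we have $\Gamma=0$. For $n\ge2$ we have $\Gamma\le2l/\lambda_2(H)$, because $(v_i-v_j)^2\le2v^{\rm T}Hv/\lambda_2(H)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with $\tau=(R/(DN))^{2/3}$. Set*

$$\varepsilon_N=\tau lD=lR^{2/3}D^{1/3}N^{-2/3},\qquad\kappa=\max\{1,7\tau\Gamma\}.$$

*Then*

$$\max_{0\le k\le N}V(x_k)\le55\kappa\,\varepsilon_N,\tag{6}$$

$$-55\kappa\,\varepsilon_ND\le f(x_N)-f^*\le1600\kappa^2\varepsilon_ND.\tag{7}$$

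*In particular, for $N\ge(7\Gamma)^{3/2}R/D$ we have $\kappa=1$, and the bounds do not depend on the graph.*

*Proof.* Stack the local variables into $y_k$ and $\lambda_k$, and let $\nabla G(y_k)$ be the stack of the vectors $\nabla g_i(y_{i,k})$. Abbreviate $|\cdot|=\|\cdot\|_\Lambda$ and $|\cdot|_*=\|\cdot\|_{\Lambda^{-1}}$. Put $Q=6\Lambda-W$, so that $5\Lambda\preceq Q\preceq6\Lambda$. With $y_{-1}=y_0$, define

$$\Delta_k=y_k-y_{k-1},\qquad e_k=\Delta_k-\Delta_{k-1},\qquad c_k=\nabla G(y_k)-\nabla G(y_{k-1}).$$

By (4), $\langle c_k,\Delta_k\rangle\ge|c_k|_*^2$, and hence $|c_k|_*\le|\Delta_k|$. Note also that $\tau\le1$ and that $\sum_i\lambda_{i,k}=0$ for all $k$.

*Step 1: Optimality conditions.* Define

$$s_k=Q\Delta_k+\nabla G(y_{k-1})+\tau\Lambda(y_{k-1}-y_0)-\lambda_k.\tag{8}$$

For $k\ge1$, the optimality condition of the projection, together with $\lambda_{k-1}=\lambda_k+Wy_k$, gives

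$$s_{i,k}\in K,\qquad y_{i,k}-\varphi_k\in Y,\qquad\langle s_{i,k},y_{i,k}-\varphi_k\rangle=0.\tag{9}$$

These relations also hold for $k=0$, since $s_{i,0}=(l_i/l)r_0\in K$ and $\bar y-\varphi_0=(\bar\mu,0)$. Subtracting consecutive instances of (8) yields, for $k\ge1$,

$$s_k-s_{k-1}=Qe_k+c_{k-1}+\tau\Lambda\Delta_{k-1}+Wy_k.\tag{10}$$

*Step 2: An energy inequality.* The vector $\omega=1_n\otimes(\varphi_{k-1}-\varphi_k)$ does not depend on $k$. It satisfies $W\omega=0$ and

$$|\omega|^2\le lR^2/N^2=\tau^3lD^2.$$

Define

$$w_k=\Delta_k+\omega,\qquad E_k=\|w_k\|_Q^2+\|y_k\|_W^2,\qquad S_k=|e_k|^2+|c_{k-1}|_*^2+\tau|\Delta_{k-1}|^2.$$

For $k\ge1$, $w_k$ is the increment of $y_k-1_n\otimes\varphi_k$. Hence (9) implies $\langle s_k-s_{k-1},w_k\rangle\le0$. Using $w_k-w_{k-1}=e_k$ and $w_k-\Delta_{k-1}=e_k+\omega$, we estimate the four terms of (10) as follows:

$$\begin{aligned}
2\langle Qe_k,w_k\rangle&\ge\|w_k\|_Q^2-\|w_{k-1}\|_Q^2+5|e_k|^2,\\
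2\langle c_{k-1},w_k\rangle&\ge|c_{k-1}|_*^2-|e_k+\omega|^2,\\
2\tau\langle\Lambda\Delta_{k-1},w_k\rangle&=\tau\big(|\Delta_{k-1}|^2+|w_k|^2-|e_k+\omega|^2\big),\\
2\langle Wy_k,w_k\rangle&\ge\|y_k\|_W^2-\|y_{k-1}\|_W^2.
\end{aligned}$$

Adding them and using $(1+\tau)|e_k+\omega|^2\le4|e_k|^2+4|\omega|^2$, we obtain

$$E_k-E_{k-1}+S_k+\tau|w_k|^2\le4|\omega|^2.\tag{11}$$

*Step 3: The disagreement is controlled by $S_k$.* Let $z_k\in Y_k$ be the componentwise minimum of $y_{1,k},\dots,y_{n,k}$, and let $q_k=y_k-1_n\otimes z_k\ge0$. In the last $m$ components, $y_{i,k}-\varphi_k$ is the sum of the nonnegative vectors $q_{i,k}$ and $z_k-\varphi_k$. Thus (9) gives

$$\langle s_k,q_k\rangle=0,\qquad\langle s_{i,k},z_k-\varphi_k\rangle=0.\tag{12}$$

Each component of $q_{i,k}$ vanishes for some agent $i$, so (5) gives

$$|q_k|^2\le\Gamma\|y_k\|_W^2.\tag{13}$$

Take the inner product of (10) with $q_k$. Since $\langle s_{k-1},q_k\rangle\ge0$,

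$$\|y_k\|_W^2=\langle Wy_k,q_k\rangle\le\big(6|e_k|+|c_{k-1}|_*+\tau|\Delta_{k-1}|\big)|q_k|\le\sqrt{38S_k}\,|q_k|.$$

Together with (13), this shows $\|y_k\|_W^2\le38\Gamma S_k$.

Set $T=6\kappa/\tau$, so that $T\ge38\Gamma$ and $T\tau\ge6$. Then $E_k\le T(S_k+\tau|w_k|^2)$, and (11) gives

$$(1+1/T)E_k\le E_{k-1}+4|\omega|^2.$$

Since $E_0=6|\omega|^2$, induction yields $E_k\le4T|\omega|^2\le24\kappa\tau^2lD^2$. Using $|\Delta_k|\le\sqrt{E_k/5}+|\omega|$, (13) and $\Gamma\le\kappa/(7\tau)$, we conclude that

$$|\Delta_k|\le3.2\,\kappa\tau\sqrt l\,D,\qquad|q_k|^2\le4\kappa^2\varepsilon_ND.\tag{14}$$

*Step 4: The aggregate response.* Let $r_k=\sum_i\nabla g_i(y_{i,k})$ and $\bar s_k=\sum_is_{i,k}\in K$. Then $V(x_k)\le\|r_k-\bar s_k\|$. Summing (8) over the agents gives

$$r_k-\bar s_k=\rho_k-\tau l(z_k-\bar y),\qquad\rho_k=-\sum_i\big((6-\tau)l_i\Delta_{i,k}-c_{i,k}+\tau l_iq_{i,k}\big).\tag{15}$$

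By the Cauchy–Schwarz inequality and (14),

$$\|\rho_k\|\le\sqrt l\,\big(7|\Delta_k|+\tau|q_k|\big)\le25\kappa\varepsilon_N.$$

It remains to bound $z_k$. For every $y\in Y$, Proposition 1 gives

$$g(y)\ge\sum_i\big(g_i(y_{i,k})+\langle\nabla g_i(y_{i,k}),y-y_{i,k}\rangle\big)\ge g(z_k)-\tfrac12|q_k|^2+\langle r_k,y-z_k\rangle.$$

Choose $y$ to be a minimizer of $g$ on $Y_k$. Since $\bar y\in Y_k$, such a minimizer exists and has norm at most $D$. We have $g(y)\le g(z_k)$, and $\langle\bar s_k,y-z_k\rangle\ge0$ by (12). Substituting (15), we find

$$\tau l\,\langle z_k-\bar y,z_k-y\rangle\le\|\rho_k\|\,\|z_k-y\|+\tfrac12|q_k|^2.$$

Put $\xi=\|z_k-y\|/(\kappa D)$. As $\|y-\bar y\|\le2D$, the last inequality implies $\xi^2\le27\xi+2$, so $\xi\le28$. Therefore $\|z_k\|\le29\kappa D$ and $\|z_k-\bar y\|\le30\kappa D$. Now (15) gives

$$\|r_k-\bar s_k\|\le55\kappa\varepsilon_N,$$

which proves (6).

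*Step 5: The optimality error.* We have $f(x_N)=\sum_i\big(\langle\nabla g_i(y_{i,N}),y_{i,N}\rangle-g_i(y_{i,N})\big)$ and $f^*\ge-g(z_N)$. Since $\varphi_N=0$, (12) gives $\langle\bar s_N,z_N\rangle=0$. Hence

$$f(x_N)-f^*\le\sum_i\beta_i(z_N,y_{i,N})+\langle r_N-\bar s_N,z_N\rangle\le(2+55\cdot29)\kappa^2\varepsilon_ND.$$

In the other direction, $f(x_N)-\langle y^*,r_N\rangle\ge-g(y^*)=f^*$. Thus

$$f(x_N)-f^*\ge\langle y^*,r_N-\bar s_N\rangle\ge-55\kappa\varepsilon_ND.$$

This proves (7). $\blacksquare$

By the Cauchy–Schwarz inequality, $g$ itself satisfies (3) with the constant $l$. A coordinator can therefore run Algorithm 1 on $g$ as a single agent, offering one common price. The proof applies unchanged, with $\kappa=1$ for every $N$.

### B. Lower Bound

**Theorem 2.** *Fix $N\ge1$, $0<R\le D$ and $l_1,\dots,l_n>0$. Consider any deterministic price-based algorithm, with unlimited communication and computation. Let $\hat l=l$ if it always offers all agents the same price, and let $\hat l=\max_il_i$ otherwise. Then there is an instance with $d=m=1$, satisfying Assumptions 1 and 2 and the Slater condition, on which either*

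$$\max_{k\le N}V(x_k)\ge\frac{\hat lR}{13000}\min\Big\{\Big(\frac DR\Big)^{1/3}N^{-2/3},\ N^{-1/2}\Big\}\tag{16}$$

*or*

$$f(x_N)-f^*\ge\frac{\hat lR^2}{110}.\tag{17}$$

*Proof.* We first treat one agent in normalized units. Put

$$a=\min\{D/R,\sqrt N\}\ge1,\qquad J=\big\lceil(N/a^2)^{1/3}\big\rceil,\qquad\epsilon=\frac1{432\,aJ^2}.$$

Since $J\le2(N/a^2)^{1/3}$, we have

$$N\le a^2J^3,\qquad\epsilon\ge\frac{a^{1/3}N^{-2/3}}{1728}.\tag{18}$$

*Step 1: A convex function with a winding valley.* For $\delta\in\mathbb R$, let

$$\theta(\delta)=\min\{1,[\delta]_+\},\qquad\psi(\delta)=a\sin^2\big(2\pi J\theta(\delta)\big).$$

Let $U(\delta)=\delta^2$ for $|\delta|\le1$, and $U(\delta)=2|\delta|-1$ otherwise. On $\mathbb R^2$, define

$$\Phi(\mu,\delta)=2\epsilon\,|\mu-\psi(\delta)|+[\,|\mu|-2a\,]_++U(\delta).$$

The function $\psi$ is continuously differentiable and vanishes outside $(0,1)$. Moreover, $|\psi'|\le2\pi Ja$, and on $(0,1)$ we have $2\epsilon|\psi''|\le16\pi^2/432<1$.

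Let $\Theta(\delta)=\int_0^\delta\theta$. By the preceding bounds, both functions $U-\Theta\pm2\epsilon\psi$ are convex. Writing the absolute value as a maximum shows that $\Phi-\Theta$ is convex. The function $\Theta$ is convex and has the 1-Lipschitz derivative $\theta$. Hence, for $u=(\mu,\delta)$, $u'=(\mu',\delta')$ and $v\in\partial\Phi(u)$,

$$\Phi(u')-\Phi(u)-\langle v,u'-u\rangle\ge\tfrac12\big(\theta(\delta')-\theta(\delta)\big)^2.\tag{19}$$

*Step 2: The instances.* Let $X=[-1-2\epsilon,1+2\epsilon]\times[-2,2]$ and $u_0=(0,1)$. Let $\mathcal F$ consist of $\Phi$ and all functions $\max\{\Phi,\ell\}$, where $\ell$ is affine, has its gradient in $X$, and satisfies $\ell(u_0)\le\Phi(u_0)$.

Every $\Psi\in\mathcal F$ differs from the support function of $X$ by a bounded function. Thus $\Psi^*$ is finite exactly on $X$, and it is continuous there [15, Theorem 10.2]. We associate with $\Psi$ the problem

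$$\min_{x\in X}\ \Psi^*(-x)+\tfrac12\|x\|^2\quad\text{s.t.}\quad x^{(1)}=0,\quad x^{(2)}\le0.$$

Assumption 1 holds with $\sigma_1=l_1=1$, and $(0,-1)$ is a Slater point. By conjugate duality, the response to a price $y$ is $x=-v$, where $v$ is the unique vector with

$$v\in\partial\Psi(u),\qquad u=y-v.\tag{20}$$

The cost of this response is $\langle v,u\rangle-\Psi(u)+\frac12\|v\|^2$, and the dual function is $g(y)=\min_{u'}\{\Psi(u')+\frac12\|y-u'\|^2\}$.

Suppose that $(u,v)$ solves (20) for $\Phi$ and that $\Psi(u)=\Phi(u)$. Since $\Psi\ge\Phi$, the pair also solves (20) for $\Psi$. The two instances then return the same response and the same cost at $y$.

Take $\bar y=(0,3)$. For every $\Psi\in\mathcal F$, (20) is solved by $u_0$ and $v_0=(0,2)$. Thus the initial response is feasible, and $g(\bar y)=3$. The bounds $\Psi\ge|\mu|-2a$ and $\Psi\ge2|\delta|-1$ give

$$g(\mu,\delta)\ge|\mu|-2a-\tfrac12,\qquad g(\mu,\delta)\ge2|\delta|-3.$$

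Hence the sublevel set in Assumption 2 lies in the ball of radius $2a+5\le7a$.

*Step 3: Every price must be close to an earlier one.* Suppose that the algorithm keeps $V(x_k)\le\epsilon$ for all $k\le N$ on every instance in $\mathcal F$. Run it on $\Phi$. Let $(u_k,v_k)$ solve (20) at its price $y_k$. Write $u_k=(\mu_k,\delta_k)$ and $\theta_k=\theta(\delta_k)$, and let $\alpha_k$ be the first component of $v_k$. Then $|\alpha_k|\le\epsilon$.

Off the curve $\mu=\psi(\delta)$, the first component of every subgradient of $\Phi$ has magnitude at least $2\epsilon$. Therefore

$$\mu_k=\psi(\delta_k)\in[0,a],\qquad v_k=\big(\alpha_k,\ U'(\delta_k)-\alpha_k\psi'(\delta_k)\big).\tag{21}$$

Fix $k\ge1$, and define

$$\tilde u=u_k-(3\epsilon,0),\qquad\tilde v=v_k+(3\epsilon,0)\in X,\qquad\ell(u)=\Phi(\tilde u)+\langle\tilde v,u-\tilde u\rangle.$$

For $\Psi=\max\{\Phi,\ell\}$, we have $\tilde v\in\partial\Psi(\tilde u)$ and $\tilde u+\tilde v=y_k$. The response of this instance to $y_k$ therefore violates the equality by $\alpha_k+3\epsilon\ge2\epsilon$.

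If $\ell(u_j)\le\Phi(u_j)$ held for all $0\le j<k$, then $\Psi$ would belong to $\mathcal F$ and would give the same observations as $\Phi$ before round $k$. The algorithm would then offer $y_k$ on $\Psi$ as well, which contradicts our supposition. Thus $\ell(u_j)>\Phi(u_j)$ for some $j<k$. We call one such $j$ the *parent* of $k$.

Since $\Phi(\tilde u)=\Phi(u_k)+6\epsilon^2$ and $\alpha_k\le\epsilon$, expanding $\ell(u_j)$ gives

$$\ell(u_j)\le\Phi(u_k)+\langle v_k,u_j-u_k\rangle+3\epsilon(6\epsilon+\mu_j-\mu_k).$$

Combining this with (19), we obtain

$$\tfrac12(\theta_j-\theta_k)^2<3\epsilon(6\epsilon+\mu_j-\mu_k).$$

The right-hand side is at most $6\epsilon a=1/(72J^2)$. Consequently,

$$\mu_k<\mu_j+6\epsilon,\qquad|\theta_k-\theta_j|<\frac1{6J}.\tag{22}$$

*Step 4: Counting the rounds.* Following the parents back from $N$ produces a chain $0=k_0<k_1<\dots<k_M=N$ whose consecutive members satisfy (22). Recall that $\theta_0=1$, and suppose that $\theta_N\le1/2$.

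For $i=0,\dots,2J-1$, let $I_i$ be the closed interval of length $1/(6J)$ centered at $1-i/(4J)$. These intervals are disjoint and lie above $1/2$. By (22), the first member of the chain with $\theta_k\le\max I_i$ has $\theta_k\in I_i$. Hence the chain visits $I_0,I_1,\dots,I_{2J-1}$ in this order.

By (21), $\mu_k\le a/4$ when $\theta_k\in I_i$ with $i$ even, and $\mu_k\ge3a/4$ when $\theta_k\in I_i$ with $i$ odd. Thus $\mu_k$ rises by at least $a/2$ on each of $J$ disjoint portions of the chain. Each step raises it by less than $6\epsilon$, so

$$N\ge M>\frac{Ja}{12\epsilon}=36a^2J^3.$$

This contradicts (18). Therefore $\theta_N>1/2$.

It follows from (21) that $\|v_N\|\ge1-2\pi Ja\epsilon>0.98$. Since $\min\Phi=\Phi(0)=0$, we have $\Phi^*\ge0$ and $\Phi^*(0)=0$. Hence $f^*=0$ and

$$f(x_N)-f^*\ge\tfrac12\|v_N\|^2>0.48.$$

*Step 5: Scaling.* Let $\gamma=R/7$. Give agent $i$ the set $l_i\gamma X$, the map $A_i(x_i)=x_i$, and the cost $l_i\gamma^2f\big(x_i/(l_i\gamma)\big)$, where $f$ is the normalized cost. Its response to the price $\gamma y$ is $l_i\gamma$ times the normalized response to $y$.

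If the algorithm uses a common price, we do this for all agents. Otherwise we do it for one agent with the largest $l_i$, and give the others $X_i=\{0\}$ and $A_i=0$. In either case, the algorithm acts as an algorithm for the normalized family, and Assumption 1 holds. Assumption 2 holds with the initial price $(0,3\gamma)$, since $3\gamma\le R$ and $7a\gamma\le D$.

By Steps 3 and 4, either some instance has a violation larger than $\hat l\gamma\epsilon$, or the instance built from $\Phi$ has an optimality error larger than $0.48\,\hat l\gamma^2$. In view of (18), these alternatives imply (16) and (17), respectively. $\blacksquare$

**Corollary 1.** *Let $d,m\ge1$ and $N\ge(D/R)^2$. Among deterministic algorithms that offer a common price, the smallest worst-case error (2) satisfies*

$$\frac{\varepsilon_N}{13000}\le\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathcal E_N\le1600\,\varepsilon_N.$$

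*Algorithm 1 attains the same upper bound without a coordinator, on any connected graph, once $N\ge(7\Gamma)^{3/2}R/D$.*

*Proof.* The upper bounds follow from Theorem 1 and the remark after its proof. For $N\ge(D/R)^2$, the right-hand side of (16) equals $\varepsilon_N/13000$, and $lR^2/D\ge\varepsilon_N$. Theorem 2 thus gives the lower bound for $d=m=1$.

For larger $d$ or $m$, add to each agent one variable in $[-l_i\gamma,l_i\gamma]$ with cost $x^2/(2l_i)$ for each further constraint, and require these variables to sum to zero, or to be at most zero in sum. Their initial prices are zero, and they do not depend on $\Psi$. In normalized units they add nonnegative terms to the cost, to $V^2$ and to $g$, and they leave $f^*$ unchanged. On the sublevel set their total contribution to $g$ is at most $3$. Each contributes at least $\min\{t^2,|t|\}/2$ at price $t$, so their price vector has norm at most $6$. The squared radius is then at most $(2a+3.5)^2+3^2+6^2$, which may exceed $(7a)^2$ only if $a<2$. Splitting the budget of $3$ removes this excess: if the added variables contribute $b\in[0,3]$, then $|\mu|\le2a+3.5-b$, $\delta\le3$, and their price vector has squared norm at most $\max\{2b,4b^2\}$. For $a\ge1$, the convex function $(2a+3.5-b)^2+9+\max\{2b,4b^2\}$ is at most $49a^2$ at $b=0$, and at $b=3$ it is at most $49a^2$ after using the sharper bound $\delta\le(6-b)/2$ in place of $3$. With that bound the expression remains convex in $b$, so the radius is at most $7a$ throughout. Steps 3–5 now apply unchanged. $\blacksquare$

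Algorithms that offer different prices to different agents obey the same lower bound with $\max_il_i$ in place of $l$. For each fixed $n$, the exponents of $N$, $R$ and $D$ are therefore optimal for them as well. The dependence on $D$ cannot be removed: for $D\ge R\sqrt N$, the right-hand side of (16) is of order $N^{-1/2}$.

## V. Examples

The following examples are worked out analytically.

*An ordinary dual step.* Take two units with costs $x_i^2/2$ on $[-10,10]$, the balance $x_1+x_2=2$, and the cap $x_1\le1$. Here $l_1=2$ and $l_2=1$. The price $\bar y=(-2,2)$ has the feasible response $(0,2)$.

The dual gradient method with step $1/l$ next offers $(-2,5/3)$. This produces the imbalance $1/3$, however many rounds are available. For $N\ge36$, Algorithm 1 offers $(-2,2-2/N)$ and produces the imbalance $2/N$. Theorem 1 controls all later rounds.

*One kind of coupling alone.* If $m=0$, a feasible response has $\nabla g(\bar y)=0$ and is already optimal. If $d=0$ and $m=1$, lower the price by $\bar\delta/N$ per round, and hold it as soon as the constraint is violated or the price reaches zero. The violation is then at most $lR/N$, and $-lRD/N\le f(x_N)-f^*\le0$. The exponent $2/3$ appears when one constraint of each kind is present.

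*The hard instance.* With a tolerance $\epsilon$, convexity allows the balancing price to swing about $(a\epsilon)^{-1/2}$ times, with amplitude $a$, while the inequality price descends. Each rise must be explored in steps of order $\epsilon$, because what was learned during the previous rise no longer excludes a violation. This takes about $a^{1/2}\epsilon^{-3/2}$ rounds. If only the last response mattered, a cutting-plane method [14] would solve the same two-dimensional dual problem in a number of rounds logarithmic in $1/\epsilon$.

## VI. Conclusions

We determined the rate at which the CCP can be solved by prices when every best response must be nearly feasible. A linearized method of multipliers with a descending floor achieves $O(lR^{2/3}D^{1/3}N^{-2/3})$ for nonsmooth costs and nonlinear inequality couplings, on any connected graph. A lower bound with one equality and one inequality shows that this rate cannot be improved by any deterministic algorithm. We have not settled the case of randomized algorithms that may fail with constant probability, or the best dependence on $n$ when the agents receive different prices.
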